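# A Genie-Aided Proof of the Modular Regret Bound for Detection Augmented Bandit Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Detection Augmented Bandit (DAB) procedure handles a piecewise stationary environment by restarting a stationary bandit algorithm whenever a change detector raises an alarm. Huang, Gerogiannis, Bose and Veeravalli bound its regret in terms of separate guarantees for these two components. We give a short proof of their bound, with the same constants and the same separation condition. The proof couples the procedure to a copy that a genie keeps on schedule, and needs neither nested good events nor a recursion on the regret. It also exposes a hypothesis missing from the original statement. If the detector reads the bandit algorithm's samples as well as the exploration samples, its latency guarantee must cover a data-dependent change-point. We show by counterexample that the bound can fail without this hypothesis, and we verify the hypothesis for both detectors analyzed in the original paper.

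## I. Introduction

In a piecewise stationary multi-armed bandit (PS-MAB), an agent pulls an arm $a_t\in[A]:=\{1,\dots,A\}$ in each round $t\in[T]$ and observes the reward $X_{a_t,t}$. Rewards are independent across arms and rounds. Unknown change-points $1=\nu_0<\nu_1<\dots<\nu_{N_T+1}=T+1$ divide the horizon into intervals. Throughout the $k$th interval $\{\nu_{k-1},\dots,\nu_k-1\}$, arm $a$ has a fixed $\sigma^2$-sub-Gaussian law $f_{a,k}$ with mean $\mu_{a,k}$. The gaps $\Delta_{a,k}:=\max_{a'}\mu_{a',k}-\mu_{a,k}$ are at most $C$, and each change moves some mean by at least $\underline\Delta_{\mathrm c}>0$. The regret is

$$
R_T:=\mathbb E\Big[\sum_{k=1}^{N_T+1}\sum_{t=\nu_{k-1}}^{\nu_k-1}\Delta_{a_t,k}\Big].
$$

The main result of Huang et al. [1, Theorem 3] bounds $R_T$ for a procedure assembled from a stationary bandit algorithm $\mathcal B$, a change detector $\mathcal D$ and forced exploration. The difficulty is that one mistimed restart can invalidate the guarantees of both components in all later intervals.

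Earlier analyses deal with this by tracking the event that every restart so far was timely. Cao et al. [2] do so through a renewal argument, and Li et al. [3] expand the regret recursively across the change-points. Besson et al. [4] work on a good event on which all changes are detected in time. The proof in [1], and its recent extension in [5], use a sequence of good events and decompose their complements according to the first failure.

We instead make timely restarts certain. A genie cancels every early alarm and supplies every overdue restart. The genie-aided procedure is on schedule on every sample path, so each of its epochs can be analyzed without asking whether earlier detections succeeded. The real procedure agrees with it until the genie first acts, and a union bound finishes the proof.

The device is borrowed from the genie-aided analysis of successive decoding [6], [7], and is known in cryptography as an "identical-until-bad" argument [8]. An oracle that restarts exactly at the change-points serves as a benchmark in [3]. Our genie leaves timely alarms alone, which is what permits a pathwise coupling. The division of the regret into five terms and the use of Jensen's inequality come from [1]. Continuing an epoch past an alarm for the sake of analysis also appears in [1] and [5].

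One qualification is necessary. The algorithm printed in [1] passes every sample to the detectors, whereas the proof there counts only the forced exploration samples. When the detectors read only those samples, as they do in [5], we prove the bound under exactly the hypotheses of [1]. When they read every sample, **the statement in [1] is false for general detectors** (Theorem 2). In that case we prove the same bound for detectors whose guarantee covers data-dependent change-points, a class that includes the two analyzed in [1]. For all other detectors we prove it with one term enlarged. The order-optimal rate of [1] is recovered in every case.

## II. The DAB Framework

The procedure runs in *epochs* $k=1,2,\dots$, separated by restarts. Epoch $k$ has an exploration frequency $\alpha_k\in(0,1)$ and a period $p_k:=\lceil A/\alpha_k\rceil$.

**Algorithm 1 (epoch $k$ of a DAB procedure).**

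1. Start a fresh copy of $\mathcal B$, and a fresh copy of $\mathcal D$ for each arm.
2. In each successive block of $p_k$ rounds, first pull arms $1,\dots,A$ in turn. These are the *forced* rounds. Let $\mathcal B$ play the other rounds, showing it only the rewards of its own pulls.
3. Pass rewards to the detector of the pulled arm. Under the *forced feed*, pass only the rewards of forced rounds. Under the *full feed*, pass all rewards.
4. End the epoch after the first round in which a detector raises an alarm.

Any $jp_k$ consecutive rounds of epoch $k$ contain $j$ forced pulls of each arm. If $\mathcal B$ or $\mathcal D$ is randomized, each copy uses an independent seed.

## III. Genie-Aided Regret Analysis of DAB Procedures

### A. Requirements on the Two Components

**Property 1 (stationary regret).** There is a concave nondecreasing function $R_{\mathcal B}$ such that, on every stationary $\sigma^2$-sub-Gaussian instance with gaps at most $C$, the regret of $\mathcal B$ over its first $n\le T$ rounds is at most $R_{\mathcal B}(n)$.

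For the detector, let $(Y_i)$ and $(Z_i)$ be independent i.i.d. sequences with $\sigma^2$-sub-Gaussian laws $f_0$ and $f_1$. Fix positive integers $m$ and $d$, called the pre-change window and the latency. The event of missing a change that follows $n$ samples is

$$
\mathcal M_n:=\{\mathcal D\text{ raises no alarm while reading }Y_1,\dots,Y_n,Z_1,\dots,Z_d\}.
$$

**Property 2 (false alarm and latency).** For every $f_0$,

$$
\mathbb P(\mathcal D\text{ raises an alarm while reading }Y_1,\dots,Y_T)\le\delta_{\mathrm F}. \tag{1}
$$

Whenever the means of $f_0$ and $f_1$ differ by at least $\underline\Delta_{\mathrm c}$,

$$
\mathbb P(\mathcal M_n)\le\delta_{\mathrm D}\quad\text{for every integer } n \text{ with } m\le n<T-d. \tag{2}
$$

Both properties follow from their counterparts in [1]. In particular, (2) is the latency condition of [1] with change-point $n+1$, extended to larger shifts by the monotonicity assumed there. The growth conditions that [1] places on $R_{\mathcal B}$, $m$ and $d$ are needed only for Corollary 1 below.

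Under the full feed, the number of pre-change samples that a detector receives depends on their values, because $\mathcal B$ reacts to them. We therefore call the latency **adaptive** if (2) also holds when $n$ is a stopping time of $(Y_i)$ with $m\le n<T-d$, possibly using independent extra randomness. The distinction between change-points that ignore the data and those that depend on it is classical; see Moustakides [9].

**Remark 1.** By a union bound over the values of $n$, a detector that satisfies (2) at level $\delta_{\mathrm D}/T$ has adaptive latency at level $\delta_{\mathrm D}$. Under the growth condition $m+d=\mathcal O(\log(T/(\delta_{\mathrm F}\delta_{\mathrm D})))$ of [1], this retuning leaves the order of $m+d$ unchanged.

### B. The Modular Regret Bound

Put $m_k:=p_km$ and $d_k:=p_kd$ for $k\ge1$. Let $d_0:=0$ and $\bar\alpha:=\max_{k\le N_T+1}\alpha_k$. The following theorem is proved in Appendix A.

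**Theorem 1 (modular regret bound).** *Suppose that Properties 1 and 2 hold, and that*

$$
d_{k-1}+m_k\le\nu_k-\nu_{k-1}\quad\text{for all }k\in[N_T]. \tag{3}
$$

*(a) Under the forced feed, and also under the full feed if the latency is adaptive,*

$$
\begin{aligned}
R_T\le{}&CTA(N_T+1)\delta_{\mathrm F}+CTN_T\delta_{\mathrm D}+(N_T+1)R_{\mathcal B}\Big(\frac{T}{N_T+1}\Big)\\
&+C\sum_{k=1}^{N_T}d_k+C\big[\bar\alpha T+(N_T+1)A\big].
\end{aligned} \tag{4}
$$

*(b) Under the full feed with no further assumption, (4) holds with $CT^2\delta_{\mathrm D}$ in place of $CTN_T\delta_{\mathrm D}$.*

Condition (3) and the bound (4) are those of [1, Theorem 3]. The last three terms of (4) bound the regret of the genie-aided procedure. The first two are $CT$ times a bound on the probability that the genie ever acts.

The next result, proved in Appendix B, shows that adaptivity cannot be dropped from part (a).

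**Theorem 2 (failure of the bound without adaptivity).** *For arbitrarily large $T$, there are a two-armed PS-MAB with one change and a full-feed DAB procedure such that:*

- *Properties 1 and 2 and condition (3) hold, with $R_{\mathcal B}(n)=\mathcal O(\sqrt{n\log T}+\log T)$ and $m+d=\mathcal O(\log(T/(\delta_{\mathrm F}\delta_{\mathrm D})))$;*
- *the right side of (4) is $\mathcal O(T^{5/6}\log T)$, and yet $R_T\ge T/3$.*

The step of [1, Appendix B] that fails here treats the number of pre-change samples as a function of the previous restart time. That is valid for the forced feed, but not for the full feed.

### C. Application to the GLR and GSR Change Detectors

We now check that the two detectors analyzed in [1] fall under part (a) with their thresholds unchanged. Write $\bar X_{i:j}$ for the average of samples $i$ to $j$. For $1\le s<n$, put

$$
\Lambda_{s,n}:=\frac{s(n-s)}{2\sigma^2n}\big(\bar X_{1:s}-\bar X_{s+1:n}\big)^2,
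$$

and let $\Lambda_{n,n}:=0$. The threshold is

$$
\beta(n,\delta):=6\log(1+\log n)+\frac52\log\frac{4n^{3/2}}{\delta}+11.
$$

The generalized likelihood ratio (GLR) test stops at the first $n$ with $\max_{s\le n}\Lambda_{s,n}\ge\beta(n,\delta_{\mathrm F})$. The generalized Shiryaev–Roberts (GSR) test stops at the first $n$ with $\log(\frac1n\sum_{s\le n}e^{\Lambda_{s,n}})\ge\beta(n,\delta_{\mathrm F})+\log n$. The latency argument below, which splits the sample at the true change, follows [10].

**Proposition 1.** *Let $b:=\beta(T,\delta_{\mathrm F})$ for the GLR test and $b:=\beta(T,\delta_{\mathrm F})+2\log T$ for the GSR test. With $m=d=\lceil16\sigma^2b/\underline\Delta_{\mathrm c}^2\rceil$, each test satisfies (1), and satisfies (2) at level $\delta_{\mathrm F}/T$. Its latency is therefore adaptive whenever $\delta_{\mathrm F}\le\delta_{\mathrm D}$.*

*Proof.* On i.i.d. data, the sub-Gaussian tail bound gives $\mathbb P(\Lambda_{s,n}\ge x)\le2e^{-x}$. The GLR test thus raises an alarm with probability at most

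$$
\sum_{n\ge1}2ne^{-\beta(n,\delta_{\mathrm F})}\le2e^{-11}\delta_{\mathrm F}\sum_{n\ge1}n^{-11/4}\le\delta_{\mathrm F}.
$$

The GSR test never stops before the GLR test, so (1) holds for both.

Now let $m\le n<T-d$, and set $w:=nd/(n+d)\ge8\sigma^2b/\underline\Delta_{\mathrm c}^2$. On $\mathcal M_n$ we have $\Lambda_{n,n+d}<b$, and hence

$$
|\bar Y_{1:n}-\bar Z_{1:d}|<\underline\Delta_{\mathrm c}/2. \tag{5}
$$

The difference in (5) is $(\sigma^2/w)$-sub-Gaussian about a mean of absolute value at least $\underline\Delta_{\mathrm c}$. So (5) has probability at most $e^{-w\underline\Delta_{\mathrm c}^2/(8\sigma^2)}\le e^{-b}\le\delta_{\mathrm F}/T$. Remark 1 gives the last claim. ∎

**Corollary 1.** *In Theorem 1, suppose that $R_{\mathcal B}(n)=\mathcal O(\sqrt{An\log T})$ and $d=\mathcal O(\log T)$. Take $\delta_{\mathrm F}=\delta_{\mathrm D}=T^{-\gamma}$ and $\alpha_k=\alpha_0\sqrt{kA\log(T)/T}$ for a constant $\alpha_0>0$, with $\bar\alpha<1$. Then*

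$$
R_T=\mathcal O\big(\sqrt{A(N_T+1)T\log T}\big)
$$

*for $\gamma>1$ in case (a), and for $\gamma\ge3/2$ in case (b).*

*Proof.* Since $\bar\alpha<1$, we have $A(N_T+1)=\mathcal O(T)$, so $A(N_T+1)$ is within the stated order. This covers the first two terms of (4) and the term $C(N_T+1)A$. In case (b), $T^2\delta_{\mathrm D}\le\sqrt T$. The third term and $C\bar\alpha T$ are within the stated order by substitution. So is $C\sum_kd_k$, because $d_k\le2Ad/\alpha_k$ and $\sum_{k\le N_T}k^{-1/2}\le2\sqrt{N_T}$. ∎

## IV. Conclusions

The modular regret bound follows from one coupling and a calculation on a single epoch. The choice of feed matters at only one point, where the latency guarantee is applied to the number of pre-change samples. That number is fixed by the restart time under the forced feed and is a stopping time under the full feed. The bound of [1] holds whenever the guarantee covers the relevant case, and it can fail otherwise.

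## References

[1] Y.-H. Huang, A. Gerogiannis, S. Bose, and V. V. Veeravalli, "Detection augmented bandit procedures for piecewise stationary MABs: A modular approach," arXiv:2501.01291, 2025.

[2] Y. Cao, Z. Wen, B. Kveton, and Y. Xie, "Nearly optimal adaptive procedure with change detection for piecewise-stationary bandit," in *Proc. AISTATS*, 2019.

[3] K.-T. Li, C.-C. Lin, P.-C. Hsieh, and Y.-C. Huang, "A modularized framework for piecewise-stationary restless bandits," in *Proc. AISTATS*, 2026, arXiv:2604.10177.

[4] L. Besson, E. Kaufmann, O.-A. Maillard, and J. Seznec, "Efficient change-point detection for tackling piecewise-stationary bandits," *J. Mach. Learn. Res.*, vol. 23, 2022.

[5] A. Gerogiannis, Y.-H. Huang, S. Bose, and V. V. Veeravalli, "Detection augmented learning in non-stationary bandit environments," arXiv:2610.25782, 2026.

[6] B. Rimoldi and R. Urbanke, "A rate-splitting approach to the Gaussian multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 42, no. 2, 1996.

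[7] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, 2009.

[8] M. Bellare and P. Rogaway, "The security of triple encryption and a framework for code-based game-playing proofs," in *Proc. EUROCRYPT*, 2006.

[9] G. V. Moustakides, "Sequential change detection revisited," *Ann. Statist.*, vol. 36, no. 2, 2008.

[10] Y.-H. Huang and V. V. Veeravalli, "Sequential change detection for learning in piecewise stationary bandit environments," in *Proc. IEEE ISIT*, 2025, arXiv:2501.10974.

[11] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

## Appendix A: Proof of Theorem 1

Write $N:=N_T$ and $\ell_k:=\nu_k-\nu_{k-1}$. For $0\le k\le N$, define the deadline $e_k:=\nu_k+d_k-1$. Condition (3) says that $e_{k-1}+m_k<\nu_k$ for $k\in[N]$.

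Run a second copy of the procedure on the same rewards and seeds, with a genie enforcing two rules in epoch $k$:

1. An alarm before round $\nu_k$ is disregarded. The detector that raised it stays silent for the rest of the epoch.
2. If $k\le N$ and $e_k<T$, the epoch ends at round $e_k$ at the latest.

All epochs below are those of this copy. Let $s_k$ be the last round of epoch $k$, with $s_0:=0$. The two rules and (3) give $\nu_k\le s_k\le e_k$ for all $k\in[N]$, on every sample path. Epoch $N+1$, which may be empty, lasts until $T$. The set

$$
J_k:=\{s_{k-1}+1,\dots,\nu_k-1\},\qquad k\in[N+1],
$$

therefore consists of all but at most $d_{k-1}$ rounds of interval $k$. For $k\le N$ it has at least $m_k$ rounds.

Let $F_k$ be the event that an alarm is raised during $J_k$. For $k\le N$, let $L_k$ be the event that $e_k<T$ and no alarm at all is raised in epoch $k$. If none of these events occurs, the genie changes nothing and the two copies pull the same arms. The regret of any path lies in $[0,CT]$. Writing $R_T^*$ for the regret of the genie-aided copy, we get

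$$
R_T\le R_T^*+CT\sum_{k=1}^{N+1}\mathbb P(F_k)+CT\sum_{k=1}^{N}\mathbb P(L_k). \tag{6}
$$

To bound the contribution of epoch $k$, condition on the history through the stopping time $s_{k-1}$. This fixes $J_k$ and the schedule of forced rounds. All components start afresh, and later rewards remain independent with their original laws. By the usual reward-stack representation [11, Sec. 4.6], we may take the detector of arm $a$ to read successive entries of an i.i.d. $f_{a,k}$ sequence $(Y_i)$ during $J_k$, and of an independent i.i.d. $f_{a,k+1}$ sequence $(Z_i)$ during interval $k+1$. The three bounds below do not depend on the history, so they also hold unconditionally.

• *Bounding $R_T^*$.* The rounds of interval $k$ outside $J_k$ cost at most $Cd_{k-1}$. The forced rounds in $J_k$ number at most $A\lceil\ell_k/p_k\rceil\le\bar\alpha\ell_k+A$. The other rounds of $J_k$ form a run of $\mathcal B$, of fixed length at most $\ell_k$, on a stationary instance. Their expected cost is at most $R_{\mathcal B}(\ell_k)$. Summing over $k$ and applying Jensen's inequality with $\sum_k\ell_k=T$ gives

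$$
R_T^*\le C\sum_{k=1}^{N}d_k+C\big[\bar\alpha T+(N+1)A\big]+(N+1)R_{\mathcal B}\Big(\frac{T}{N+1}\Big).
$$

• *Bounding $\mathbb P(F_k)$.* During $J_k$, each of the $A$ detectors reads at most the first $T$ entries of an i.i.d. sequence. By (1), $\mathbb P(F_k)\le A\delta_{\mathrm F}$.

• *Bounding $\mathbb P(L_k)$.* Assume $e_k<T$, since otherwise $L_k$ is empty. Take an arm whose mean moves by at least $\underline\Delta_{\mathrm c}$ at $\nu_k$, and let $n$ be the number of samples its detector receives during $J_k$. Forced exploration and $e_k<T$ give

$$
m\le n\le\ell_k\le\nu_k-1<T-d.
$$

On $L_k$, the epoch includes the $d_k$ rounds $\nu_k,\dots,e_k$. These lie in interval $k+1$ and contain $d$ forced pulls of the arm. Hence $L_k\subseteq\mathcal M_n$, and there are three cases.

- Under the forced feed, $n$ is a constant, so (2) gives $\mathbb P(L_k)\le\delta_{\mathrm D}$.
- Under the full feed, $n$ is a stopping time of $(Y_i)$, because each pull is chosen before its reward is seen. The extra randomness consists of the other arms' rewards and the seed of $\mathcal B$. Adaptive latency then gives $\mathbb P(L_k)\le\delta_{\mathrm D}$.
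- Without adaptivity, $\mathbb P(L_k)\le\sum_{j=m}^{\ell_k}\mathbb P(\mathcal M_j)\le\ell_k\delta_{\mathrm D}$. These bounds sum over $k$ to at most $T\delta_{\mathrm D}$.

Substituting the three bounds into (6) proves both parts of the theorem. ∎

## Appendix B: Proof of Theorem 2

We build a detector with a blind spot at a random location, which any fixed change-point is unlikely to hit. The bandit algorithm sees the samples that determine this location and steers the change into it. Throughout, $A=2$ and $\sigma=C=1$.

• *The detector.* Let $r:=\lceil\log_2(2/\delta_{\mathrm D})\rceil$, $q:=2^r$ and $\delta:=\min(\delta_{\mathrm F},\delta_{\mathrm D})$. From its samples $x_2,\dots,x_{2r+1}$, the detector computes

$$
U:=1+\sum_{i=1}^{r}2^{i-1}\mathbf 1\{x_{2i}<x_{2i+1}\}\in[q], \tag{7}
$$

except that $U:=0$ if one of these pairs is tied. It runs the GLR test at level $\delta$ on $x_{2r+2},x_{2r+3},\dots$. Let $\theta$ be the number of samples that this inner test has read when it stops. The detector raises an alarm at that moment unless $\lfloor\theta/q^2\rfloor=U\ge1$, in which case it never raises one.

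Take $d:=\lceil16\beta(T,\delta)/\underline\Delta_{\mathrm c}^2\rceil$ and $m:=d+2r+1$. Proposition 1 gives (1). For a constant $n$ with $m\le n<T-d$, the variables $U$ and $\theta$ are independent, and $\mathbb P(U=u)\le1/q$ for each $u\in[q]$. Hence

$$
\mathbb P(\mathcal M_n)\le\delta/T+1/q\le\delta_{\mathrm D},
$$

which is (2). These $m$ and $d$ have the logarithmic growth and the monotonicity in $\underline\Delta_{\mathrm c}$ and $T$ asked for in [1]. Replacing $d$ by the least valid latency would only weaken (3) and lower the right side of (4).

• *The bandit algorithm.* In its first $2r$ rounds, $\mathcal B$ pulls arm 2 and computes $U$ by the same rule, using these rewards as $x_2,\dots,x_{2r+1}$. In its own rounds $2r+j^2$, for $1\le j\le Uq^2$, it makes a *padding* pull of arm 2 and ignores the reward. In its remaining rounds it runs standard two-armed elimination. That is, it alternates between the arms until, after $i$ pulls of each, their averages differ by more than $w_i:=\sqrt{8\log(T)/i}$, and then commits to the leader.

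Consider $n\le T$ rounds on a stationary instance with gap $g\le1$. The initial and padding pulls cost at most $2r+\sqrt n$. With probability at least $1-1/T$, the difference of the averages is within $w_i$ of its mean for all $i\le T/2$. On this event $\mathcal B$ can commit only to a best arm, and an $(i+1)$st elimination pull of the worse arm requires $g\le2w_i$ and $i\le n/2$. Elimination then costs at most $1+4\sqrt{n\log T}$. The complementary event contributes at most 1. So Property 1 holds with

$$
R_{\mathcal B}(n)=2r+2+\sqrt n+4\sqrt{n\log T}.
$$

• *The instance.* For a large power of two $q$, set

$$
T=4q^6,\qquad \nu_1=2q^6+1,\qquad \alpha_k=2q^{-5},\qquad \delta_{\mathrm F}=\delta_{\mathrm D}=2/q.
$$

Arm 1 has mean 0 throughout. The mean of arm 2 changes from $-1$ to $1$, so $\underline\Delta_{\mathrm c}=2$. Each reward is uniform on an interval of length $1/T$ centered at its mean. Here $p_k=q^5$ and $m+d=\mathcal O(\log q)$. Thus (3) holds for large $q$, and the right side of (4) is $\mathcal O(q^5\log q)=\mathcal O(T^{5/6}\log T)$.

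• *The run.* The first sample of arm 2 is forced, and the next $2r$ are the initial pulls of $\mathcal B$. So $\mathcal B$ and the detector of arm 2 compute the same $U$, which lies in $[q]$ almost surely. On samples from a single one of our uniform laws, every $\Lambda_{s,n}$ is below 1. The inner test of arm 1 therefore never stops, and that of arm 2 does not stop before the change.

Before $\nu_1$, the algorithm $\mathcal B$ plays $2q^6-4q$ rounds. It finishes padding by its round $2r+q^6$, and it commits to arm 1 after $\mathcal O(\log q)$ elimination pulls. Arm 2 also receives $2q$ forced pulls. The number $n'$ of pre-change samples read by its inner test thus satisfies

$$
Uq^2\le n'\le Uq^2+2q+\mathcal O(\log q).
$$

In particular $n'\ge d$. Since (5) is impossible for these rewards, the inner test stops at some $\theta\in\{n'+1,\dots,n'+d\}$. For large $q$ this gives $\lfloor\theta/q^2\rfloor=U$, and the alarm is suppressed.

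Almost surely, then, the procedure never restarts. After the change it pulls arm 2 only in $2q$ forced rounds, so $R_T\ge2q^6-2q\ge T/3$. ∎
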